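# Multi-Sender Bayesian Persuasion with Correlated States and Noisy Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

A receiver selects at most one of $m$ senders. She earns $+1$ if the selected sender's state is high and $-1$ if it is low. Teja, Ghalme and Gujar showed that she can commit to a prior-independent map from posteriors to actions under which senders who know their own states reveal them. We ask what such a map can guarantee when each sender has only noisy evidence about his own state. The evidence is conditionally independent across senders, and the map must induce disclosure whatever its precision.

Let $V$ be the receiver's payoff from seeing all the evidence and acting optimally. Each of their policies earns at most $2V/m$ in some environment. We construct a policy that makes disclosure weakly dominant and earns at least $V^2/50$, for every $m$ and every full-support prior, however correlated. No guarantee valid for all $m$ exceeds $V^2$, and policies tuned to $V$ earn $(1-o(1))V^2$ as $V\to0$. Binary states are essential. With a third state per sender, no prior-independent map that always induces disclosure can guarantee more than a $2/m$ fraction of $V$, even when $V$ is bounded away from zero.

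## 1 Introduction

In *Bayesian persuasion* [KG11], a sender (*he*) commits to a signaling policy in order to influence a receiver (*she*). Teja, Ghalme and Gujar [TGG26] study a competitive version, `Comp-BP`. Each sender observes one binary coordinate of a possibly correlated state and wants to be selected. The receiver moves first and commits to an *action policy*, which maps posteriors to randomized actions. Their multi-sender general prior admissible (MGPA) policies induce a fully informative equilibrium (FIE) for every prior, and the best of them give her the full-information payoff.

In that equilibrium every posterior is a point mass, so acting badly at uncertain posteriors costs nothing. But a seller may have run only a noisy test of his product, and an advisor may be unsure about a student. Uncertain posteriors then arise even when everyone is honest. We study this situation, which has three features.

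1. **Unknown precision:** The receiver cannot tell whether a signal is noisy because the sender knows little or because he withholds what he knows.
2. **Correlated states:** A sender's disclosure changes the receiver's opinion of his rivals. He may hide good news about himself because it also helps them.
3. **Many senders:** We want guarantees that do not deteriorate as senders are added.

**Our Contributions:** Section 3 defines the model and the benchmark $V$. Section 4 shows that MGPA policies guarantee at most $2V/m$, and that no policy that always induces an FIE guarantees more than $V^2+1/m$ (Proposition 1). Section 5 builds policies from the portfolio of an investor with exponential utility (Theorem 1). When tuned, they match the bound $V^2$ to first order as $V\to0$. They also make the full-information result of [TGG26] stable under noise, uniformly in $m$ and the prior (Theorem 2). Section 6 gives one policy, with no parameter, that always earns $V^2/50$ (Theorem 3). These results concern binary states. Section 7 shows that with three states per sender the best guarantee falls to order $1/m$ (Theorem 4).

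## 2 Related Work

The closest work is [TGG26], whose payoffs and notion of action policy we keep. It lists robustness, side information and non-binary states as open directions. Bergemann, Gan and Li [BGL23] study a committed receiver who does not know which experiments a single sender can run, and show that quota rules are optimal. Their sender is partially aligned with the receiver, and their rules may depend on the chosen experiment. They also describe work of Luo and Gao on a committed receiver facing many senders, all of whom can reveal the state.

Competitive disclosure without receiver commitment is studied by Au and Kawai for independent states [AK20] and for two correlated senders [AK21]. Banerjee, Munagala, Shen and Wang [BMSW25] prove a constant price of anarchy for independent nonnegative qualities, and show that it is unbounded when qualities can be negative. We know of no earlier guarantee for imperfectly informed senders that is uniform over correlated priors and the number of senders.

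We borrow several ideas. The link between convexity and disclosure is from [KG11]. The program in Section 5 is the dual of an information projection [Csi75]. Lemma 3 is a many-asset form of the standard fact that exponential-utility demand for a binary asset is linear in log-odds. Comparing an agent with the point at which his own signal would put him in the lead is familiar from auctions with interdependent values [DM00]. That literature also contrasts one-dimensional with multidimensional signals [JM01], as our last theorem does under different incentive constraints.

## 3 Setting and Preliminaries

The state space is $\Omega=\{H,L\}^m$. The receiver takes action $a_i$, which selects sender $i$, or the safe action $a_0$. Action $a_i$ pays her $1$ if $\omega_i=H$ and $-1$ otherwise, and $a_0$ pays $0$. Each sender maximizes his probability of being selected. An action policy $f$ selects $i$ with probability $f_i(\mu)$ at posterior $\mu$, and depends on nothing else.

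An *environment* $\mathcal E$ consists of a full-support prior $\mu_0$ and, for each sender $i$, an experiment on $\omega_i$ with finitely many outcomes. Its outcome is his *evidence*. Evidence is independent across senders conditional on $\omega$.

After the receiver commits to $f$, each sender commits to a randomized map from his evidence to a finite set of signals. The receiver observes the resulting law of his signal given $\omega_i$, but not the underlying experiment. She sees the signals, forms her posterior and applies $f$. A sender is *truthful* if his signal is his evidence, and an FIE is an equilibrium in which all senders are truthful. The setting of [TGG26] is the case of perfect evidence.

**Definition 1.** A policy is *robustly truthful* if it induces an FIE in every environment.

For a belief $\mu$, write
$$x_i=\mu(\omega_i=H),\qquad r_i=2x_i-1,\qquad \mathrm{OPT}(\mu)=\max\{0,r_1,\dots,r_m\},\qquad U_f(\mu)=\sum_i f_i(\mu)\,r_i .$$
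Thus $r_i$ is the receiver's expected payoff from $a_i$. With $\mu$ the random posterior given all the evidence, put
$$V(\mathcal E)=\mathbb E\,\mathrm{OPT}(\mu),\qquad u(\mathcal E;f)=\mathbb E\,U_f(\mu).$$
No policy and signaling profile can give the receiver more than $V(\mathcal E)$.

*Question 1: How much of $V(\mathcal E)$ can a robustly truthful policy guarantee, for all $m$ and all priors?*

*Question 2: Does the answer depend on the states being binary?*

### 3.1 A necessary condition

The next lemma holds for any finite state sets.

**Lemma 1.** Let $f$ be robustly truthful and let $\mu$ have full support. If $\tilde\mu$ is the random posterior produced from $\mu$ by an experiment on $\omega_i$, then $f_i(\mu)\le\mathbb E f_i(\tilde\mu)$.

*Proof.* Take $\mu$ as the prior, give the experiment to sender $i$, and give the others no information. The inequality says that he does not gain by sending a constant signal. ∎

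### 3.2 A sufficient condition

Let $\mu$ have full support. Put $X_i=\mathbf 1[\omega_i=H]$ and $z_i=\log\frac{x_i}{1-x_i}$, so that $r_i=\tanh(z_i/2)$. For $y\in\mathbb R^m$ define
$$Z_\mu(y)=\mathbb E_\mu e^{-y\cdot X},\qquad \mu^y(\omega)=\mu(\omega)\,e^{-y\cdot X(\omega)}/Z_\mu(y).$$
The function $\log Z_\mu$ is strictly convex, and its $i$-th partial derivative is $-x_i(\mu^y)$. Inconclusive evidence from sender $i$ moves the belief to $\mu^{t\mathbf e_i}$ for some $t\in\mathbb R$, where $\mathbf e_i$ is the $i$-th unit vector.

We use two facts about $\nu=\mu^y$. Since $y\cdot X$ ranges over an interval of length $\|y\|_1$,
$$|z_j(\nu)-z_j(\mu)|\le\|y\|_1\quad\text{for all }j.\tag{1}$$
Also, for every $k$,
$$\sum_i y_i\big(r_i(\mu)-r_i(\nu)\big)\ \ge\ \big(r_k(\mu)-r_k(\nu)\big)\big(z_k(\mu)-z_k(\nu)\big)\ \ge\ 0.\tag{2}$$
Indeed, the left side equals $2\,\mathrm{KL}(\mu\|\nu)+2\,\mathrm{KL}(\nu\|\mu)$, and the middle term is the same quantity for the $k$-th marginals. So (2) follows from the log-sum inequality.

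**Definition 2 (Noise-admissible policy).** Suppose that for each nonempty set of senders we have weights $\phi_i(\mu)\ge0$, defined on full-support beliefs about those senders, such that

1. $\sum_i\phi_i(\mu)\le1$;
2. $\phi_i(\mu^{t\mathbf e_i})$ is a convex function of $e^t$, for all $\mu$ and $i$.

The associated *noise-admissible* policy is as follows. If some senders have $x_i=1$, select one of them uniformly. Otherwise discard the senders with $x_i=0$, and select each remaining sender $i$ with probability $x_i\phi_i$.

Every posterior that can arise is proportional to $\mu_0(\omega)\prod_j\lambda_j(\omega_j)$ for some likelihoods $\lambda_j$. Its support is therefore a product set, and the belief about the remaining senders has full support. At beliefs that cannot arise, let the policy take $a_0$.

With perfect evidence, a noise-admissible policy selects a high sender whenever one exists. It then attains the bound $1-\mu_0(L,\dots,L)$ of [TGG26].

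**Lemma 2.** Under a noise-admissible policy, in every environment, truthfulness is a best response to all strategies of the other senders. In particular, the policy is robustly truthful.

*Proof.* Condition on the signals of the senders other than $i$, and let $\mu$ be the resulting belief. By conditional independence, observing $i$'s evidence or signal leads to a belief of the form
$$\mu_x=x\,\mu(\cdot\mid\omega_i=H)+(1-x)\,\mu(\cdot\mid\omega_i=L),\qquad x\in[0,1].$$
The set of other senders whose states are certain does not depend on $x$. We claim that $x\mapsto f_i(\mu_x)$ is convex.

If another sender is certainly high, this function vanishes on $[0,1)$ and is nonnegative at $1$, so the claim holds. Otherwise, for $0<x<1$ we have $\mu_x=\mu^{t\mathbf e_i}$ with $e^t$ proportional to $(1-x)/x$. Hence $f_i(\mu_x)=x\,g\big((1-x)/x\big)$ for a convex function $g$. This is the perspective of $g$ restricted to a line, so it is convex on $(0,1)$. Moreover $f_i(\mu_x)\le x$, with equality at $x=0$ and $x=1$, so convexity extends to $[0,1]$.

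The value of $x$ after the signal is the conditional expectation of its value after the evidence. Jensen's inequality completes the proof. ∎

## 4 Limits of MGPA Policies and of All Policies

An MGPA policy satisfies $f_i(\mu)\le\sum_{\omega:\,\omega_i=H}\mu(\omega)f_i(\delta_\omega)$, where $\delta_\omega$ is the point mass at $\omega$. This is the only property of that class we need.

**Proposition 1.** Let $0<V<1$.

(a) For every MGPA policy $f$ there is an environment with $V(\mathcal E)=V$ and $u(\mathcal E;f)\le 2V/m$.

(b) For every robustly truthful $f$ there is an environment with $V(\mathcal E)=V$ and $u(\mathcal E;f)\le V^2+V(1-V)/m$.

*Proof.* Let $\bar\mu$ be uniform on $\Omega$. Let $\mu^{(i)}$ be the product belief with $r_i=V$ and $r_j=0$ for $j\ne i$. With prior $\mu^{(i)}$ and uninformed senders, the benchmark is $V$ and the payoff is $Vf_i(\mu^{(i)})$.

(a) Since $\mu^{(i)}\le2\bar\mu$ pointwise, $\sum_i f_i(\mu^{(i)})\le2\,\mathbb E_{\bar\mu}\sum_i f_i(\delta_\omega)\le2$. So some $i$ has $f_i(\mu^{(i)})\le2/m$.

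(b) Choose $i$ with $f_i(\bar\mu)\le1/m$. Consider the experiment that, when $\omega_i=H$, announces this with probability $2V/(1+V)$, and is otherwise silent. Under $\mu^{(i)}$ it is silent with probability $1-V$, and silence leads to $\bar\mu$. Lemma 1 gives $f_i(\mu^{(i)})\le V+(1-V)/m$. ∎

The next example shows why correlation makes the bound in (b) hard to approach.

**Example 1.** Select sender 1 with probability $(r_1)_+$ and, failing that, sender 2 with probability $(r_2)_+$. Each probability is convex in the sender's own marginal when the other marginal is fixed, which suffices for product priors. If the two states are almost perfectly correlated, however, sender 2's evidence moves both marginals together. At $r_1\approx r_2=r\ge0$ he is selected with probability about $r(1-r)$. This is strictly concave, so he can gain by withholding evidence.

## 5 Inducing FIE under Portfolio Policies

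We need a measure of each sender's merit that, while positive, he can change without changing anyone else's. Marginals do not have this property, but the following portfolios do. Let $\mu$ have full support.

- For $0<\alpha<1$, the *hurdle portfolio* minimizes $\log Z_\mu(y)+\frac{1+\alpha}2\sum_iy_i$ over $y\ge0$.
- For $B>0$, the *budget portfolio* $y(B;\mu)$ minimizes $\log Z_\mu(y)$ over $y\ge0$ with $\sum_iy_i=B$. For $B\le0$, set $y(B;\mu)=0$.

The hurdle portfolio is the demand of an exponential-utility investor who can buy claims paying $X_i$ at price $(1+\alpha)/2$. The budget portfolio will be used in Section 6.

**Lemma 3.** Fix $\mu$ and $i$.

(a) For each $\alpha$ there are $t_0\in\mathbb R$ and $R\ge0$ such that the hurdle portfolio at $\mu^{t\mathbf e_i}$ has $y_i=(t_0-t)_+$ for all $t$, and $\sum_{j\ne i}y_j=R$ for all $t\le t_0$.

(b) For each $C\in\mathbb R$ there is $t_0$ such that $y_i(C-t;\mu^{t\mathbf e_i})=(t_0-t)_+$ for all $t$.

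*Proof.* We have $Z_{\mu^{t\mathbf e_i}}(y)=Z_\mu(y+t\mathbf e_i)/Z_\mu(t\mathbf e_i)$. Substitute $y'=y+t\mathbf e_i$. Up to an additive constant, the objective no longer depends on $t$. The constraints are $y'_i\ge t$, then $y'_j\ge0$ for $j\neq i$, and in (b) also $\sum_jy'_j=C$.

Drop the constraint $y'_i\ge t$. Full support gives
$$\log Z_\mu(y')\ge\log\min_\omega\mu(\omega)+(-y'_i)_+ ,$$
so in both cases the objective is coercive on the relaxed feasible set. By strict convexity it has a unique minimizer $\hat y$, which does not depend on $t$. Put $t_0=\hat y_i$ and $R=\sum_{j\ne i}\hat y_j$.

If $t\le t_0$, then $\hat y$ satisfies the dropped constraint and is optimal. If $t>t_0$, that constraint binds at the optimum, since otherwise the optimum would be a second local minimizer of the relaxed problem. Hence $y_i=0$. Finally, in (b) we have $t_0\le C$, so the formula also holds when $C-t\le0$. ∎

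**Definition 3 (Hurdle policy).** Let $y$ be the hurdle portfolio and $Y=\sum_iy_i$. The policy $f^\alpha$ has weights
$$\phi_i=\frac{y_i}{Y}\,\big(1-e^{-Y}\big),$$
with $\phi=0$ when $Y=0$.

**Theorem 1.** The policy $f^\alpha$ is noise-admissible. At every posterior that can arise, with $w=\mathrm{OPT}(\mu)$,
$$U_{f^\alpha}(\mu)\ \ge\ \frac{\alpha(1+\alpha)}2\cdot\frac{(w-\alpha)_+}{1-\alpha}\tag{3}$$
and
$$U_{f^\alpha}(\mu)\ \ge\ \min\big\{\alpha/2,\ (w-\alpha)_+^2\big\}.\tag{4}$$

*Proof.* *Admissibility.* The weights sum to $1-e^{-Y}\le1$. Let
$$h(Y)=\frac{1-e^{-Y}}{Y}=\int_0^1e^{-sY}\,ds .$$
By Lemma 3(a), $\phi_i(\mu^{t\mathbf e_i})=g\big((t_0-t)_+\big)$, where $g(a)=a\,h(a+R)$. For $t<t_0$, the second derivative with respect to $e^t$ is $e^{-2t}(g''+g')(t_0-t)$.

Differentiating $Yh(Y)=1-e^{-Y}$ once and twice and adding gives $Y(h''+h')+2h'+h=0$. So, with $h$ and its derivatives evaluated at $Y=a+R$,
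$$g''+g'=a(h''+h')+2h'+h=\frac RY(2h'+h)=\frac RY\int_0^1(1-2s)e^{-sY}ds\ \ge\ 0 .$$
Thus $\phi_i$ is convex in $e^t$ for $t\le t_0$. It is nonnegative and vanishes for $t\ge t_0$, so it is convex throughout.

*Payoff.* If some sender is certainly high, the payoff is $1$ and both bounds hold. Otherwise we may assume full support, after discarding the senders who are certainly low. Let $\nu=\mu^y$. The optimality conditions say that $r_i(\nu)\le\alpha$ for all $i$, with equality when $y_i>0$. If $Y=0$, then $w\le\alpha$ and there is nothing to prove.

Suppose $Y>0$ and put $\bar r=\sum_iy_ir_i(\mu)/Y$. By (2), $\bar r\ge\alpha$. Since $x_ir_i=r_i(1+r_i)/2$ is convex in $r_i$,
$$U_{f^\alpha}(\mu)\ \ge\ (1-e^{-Y})\,\frac{\bar r(1+\bar r)}2\ \ge\ 0.\tag{5}$$
It remains to treat $w>\alpha$. Choose $k$ with $r_k(\mu)=w$, and put
$$\Lambda=\log\frac{1+w}{1-w}-\log\frac{1+\alpha}{1-\alpha}\ \ge\ 2(w-\alpha).$$
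Then $z_k(\mu)-z_k(\nu)\ge\Lambda$, so $Y\ge\Lambda$ by (1). Therefore
$$1-e^{-Y}\ge1-e^{-\Lambda}=\frac{2(w-\alpha)}{(1+w)(1-\alpha)}\ge\frac{w-\alpha}{1-\alpha},$$
and (5) gives (3).

Next, (2) gives $Y\bar r\ge\alpha Y+2(w-\alpha)^2$. Using $1-e^{-Y}\ge Y/(1+Y)$ in (5), we get
$$U_{f^\alpha}(\mu)\ \ge\ \frac{(\alpha/2)\,Y+(w-\alpha)^2}{1+Y}.$$
The right side is a weighted average of $\alpha/2$ and $(w-\alpha)^2$, which proves (4). ∎

We now tune the hurdle. The tuning uses one number, and neither $m$ nor the prior.

**Theorem 2.**

(a) For each $0<V<1$ there is a noise-admissible policy $f$ such that every environment with $V(\mathcal E)\ge V$ satisfies
$$u(\mathcal E;f)\ \ge\ \max\big\{\tfrac18,\ 1-24\sqrt V\big\}\,V^2 .$$

(b) Let $0<\delta<3/4$ and $\alpha=1-\sqrt{4\delta/3}$. Write $W=1-\mu_0(L,\dots,L)$ for the full-information payoff. Every environment with $V(\mathcal E)\ge W-\delta$ satisfies
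$$u(\mathcal E;f^\alpha)\ \ge\ W-\sqrt{12\delta}.$$

*Proof.* Write $w=\mathrm{OPT}(\mu)$ for the random posterior $\mu$.

(a) By (3), $U_{f^\alpha}\ge\frac\alpha2(w-\alpha)$. Taking $\alpha=V/2$ and then expectations gives $V^2/8$.

For the other bound we may assume $V<1/64$. Put $\varepsilon=8\sqrt V$, $\alpha=\varepsilon V$ and $\alpha'=\varepsilon/8$, and let $f=(1-\varepsilon)f^\alpha+\varepsilon f^{\alpha'}$. This mixture is noise-admissible. The tangent to $(w-\alpha)_+^2$ at $w=V$ is
$$T(w)=(V-\alpha)(2w-V-\alpha),$$
and it satisfies $T(w)\le\min\{(w-\alpha)_+^2,\,2Vw\}$. There are two cases.

- If $w\le\varepsilon/4$, then $2Vw\le\alpha/2$, so (4) gives $U_{f^\alpha}\ge T(w)$.
- If $w>\varepsilon/4$, then (3) gives $\varepsilon U_{f^{\alpha'}}\ge\varepsilon^2w/32=2Vw$.

Both hurdle policies have nonnegative payoffs, so in either case $U_f\ge(1-\varepsilon)T(w)$. Since $T$ is affine and increasing,
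$$u(\mathcal E;f)\ge(1-\varepsilon)T(V)=(1-\varepsilon)^3V^2\ge(1-24\sqrt V)V^2 .$$

(b) Put $\varepsilon=1-\alpha$ and $\kappa=1-\mu(L,\dots,L)$, so that $\mathbb E\kappa=W$. We claim that
$$U_{f^\alpha}(\mu)\ \ge\ \kappa-\tfrac32\varepsilon-2(\kappa-w)/\varepsilon .$$
If $w=0$, the right side is negative and the claim holds. If $w>0$, then $\kappa\ge(1+w)/2$, so $1-w\le2(\kappa-w)$. The two factors in (3) lie in $[0,1]$ and are at least $1-\frac32\varepsilon$ and $1-(1-w)/\varepsilon$ respectively. Their product is therefore at least $1-\frac32\varepsilon-(1-w)/\varepsilon$, which proves the claim. Taking expectations gives $W-\frac32\varepsilon-2\delta/\varepsilon=W-\sqrt{12\delta}$. ∎

The upper bound in Proposition 1(b) uses only product priors. So, for guarantees uniform in $m$, arbitrary correlation costs nothing to first order as $V\to0$.

## 6 One Policy for All Environments

A fixed hurdle earns nothing when $\mathrm{OPT}$ lies below it, and a hurdle chosen from the posterior could be manipulated. We instead set the scale separately for each sender, using a quantity that he cannot move.

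Let $\mu$ have full support. Call $i$ a *leader* if $x_i=\max_jx_j$. Define his *lead* and his *tie point* by
$$D_i=\min_{j\ne i}\log\frac{\mu(\omega_i=H,\ \omega_j=L)}{\mu(\omega_i=L,\ \omega_j=H)},\qquad \tau_i=z_i-D_i .$$
If he is the only sender, put $\tau_i=-\infty$. We abbreviate $y(B;\mu)$ to $y(B)$. As the unique minimizer of its program, it is continuous in $B$.

**Lemma 4.** Suppose there are at least two senders, and let $k$ be a leader.

(a) Sender $i$ is a leader if and only if $D_i\ge0$. For $i\ne k$, we have $D_i\le-D_k$.

(b) At $\mu^{t\mathbf e_i}$, sender $i$ has lead $D_i-t$ and tie point $\tau_i$.

(c) $|\tau_i-z_k|\le|D_i|$.

(d) If $y_i(B)>0$, then $i$ is a leader under $\mu^{y(B)}$, and $2y_i(B)\le B+D_i$.

*Proof.* (a) In the ratio defining $D_i$, the numerator minus the denominator is $x_i-x_j$. Exchanging $i$ and $j$ inverts the ratio.

(b) Moving to $\mu^{t\mathbf e_i}$ multiplies each such ratio, and the odds of sender $i$, by $e^{-t}$.

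(c) At $\mu^{D_i\mathbf e_i}$, sender $i$ is a leader with log-odds $\tau_i$. By (1), the largest log-odds has changed by at most $|D_i|$.

(d) The first claim is the optimality condition for $y=y(B)$. Moving to $\mu^y$ multiplies the unnormalized numerator of each ratio by at most $e^{-y_i}$, and the denominator by at least $e^{-(B-y_i)}$. Hence $0\le D_i(\mu^y)\le D_i+B-2y_i$. ∎

**Definition 4 (Lead policy).** The policy $f^\star$ has the following weights. If $\tau_i\le0$, then $\phi_i=(1-e^{-z_i})_+$. If $\tau_i>0$, put $c_i=\min\{2\tau_i,\,4/5\}$ and
$$\phi_i=\frac1{c_i}\int_0^{c_i}\Big(1-e^{-\max\{D_i,\ y_i(D_i+\beta)\}}\Big)\,d\beta .$$

**Theorem 3.** The policy $f^\star$ is noise-admissible and never selects a sender with $r_i\le0$. At every posterior that can arise, $U_{f^\star}(\mu)\ge\mathrm{OPT}(\mu)^2/50$. Hence, for every $m$ and every environment,
$$u(\mathcal E;f^\star)\ \ge\ V(\mathcal E)^2/50 .$$

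*Proof.* As before, it suffices to consider full-support beliefs. When $\tau_i\le0$ we have $x_i\phi_i=(r_i)_+$. This settles the case of a single sender, so assume there are at least two. Let $k$ be a leader and put $D=D_k\ge0$.

*Convexity.* Along $\mu^{t\mathbf e_i}$, both $\tau_i$ and $c_i$ are constant. If $\tau_i\le0$, the weight is $(1-e^{t-z_i})_+$, which is convex in $e^t$.

Otherwise fix $\beta$ and apply Lemma 3(b) with $C=D_i+\beta$. At $\mu^{t\mathbf e_i}$, the maximum in the exponent equals
$$\max\{D_i-t,\ (t_0-t)_+\}=(t_1-t)_+,\qquad t_1=\max\{D_i,t_0\}.$$
The integrand is then $(1-e^{t-t_1})_+$. This is convex in $e^t$, and so is its average over $\beta$.

*No unprofitable selections.* By Lemma 4(d), for $0\le\beta\le c_i$,
$$\max\{D_i,\ y_i(D_i+\beta)\}\ \le\ (D_i+\beta/2)_+\ \le\ (D_i+\tau_i)_+=(z_i)_+ .\tag{6}$$
So in both cases of the definition, $\phi_i=0$ whenever $r_i\le0$. Every term of $U_{f^\star}$ is therefore nonnegative.

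*The weights sum to at most one.* If $\tau_k>0$, then (6) gives $\phi_k\le D+c_k/4$. If $\tau_k\le0$, then $\phi_k\le(z_k)_+\le D$. In both cases
$$\phi_k\le\min\{1,\ D+1/5\}.$$
Now let $i\ne k$, so that $D_i\le-D\le0$. If $\tau_i\le0$, then $z_i\le0$ and $\phi_i=0$. Otherwise substitute $B=D_i+\beta$. Since $B\le c_i$ throughout the integral,
$$\phi_i\le\frac1{c_i}\int_0^{(c_i+D_i)_+}y_i(B)\,dB\le\int_0^{(4/5-D)_+}\frac{y_i(B)}B\,dB .$$
As $\sum_iy_i(B)=B$, these weights total at most $(4/5-D)_+$. Adding $\phi_k$ gives at most $1$.

*Payoff.* Assume $w=\mathrm{OPT}(\mu)>0$, and put $z=z_k\ge2w$. If $\tau_k\le0$, the leader alone contributes $w^2$. So assume $\tau_k>0$, and let
$$b=\min\{z/2,\ 2/5\}\ \ge\ 2w/5,\qquad \bar c=\min\{3z,\ 4/5\}.$$
We use the inequality $1-e^{-a}\ge4a/5$ for $0\le a\le2/5$.

If $D\ge b/4$, the leader contributes at least $\frac12w(1-e^{-b/4})\ge wb/10\ge w^2/25$.

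Suppose instead that $D<b/4$. Take $B\in[b/4,b]$ and any $i$ with $y_i(B)>0$. Lemma 4(a) and (d) give $|D_i|\le B$. Lemma 4(c) then gives
$$B\le z-B\le\tau_i\le3z/2 .$$
It follows that $2B\le c_i\le\bar c$ and $z_i=\tau_i+D_i\ge0$. In particular, $\beta=B-D_i$ lies in $[0,c_i]$. Therefore every sender satisfies $\phi_i\ge\frac4{5\bar c}\int_{b/4}^by_i(B)\,dB$, and those for whom this integral is positive have $x_i\ge1/2$. Hence
$$U_{f^\star}(\mu)\ \ge\ \frac2{5\bar c}\int_{b/4}^b\sum_iy_i(B)\,r_i\,dB .$$
Applying (2), Lemma 4(d), (1) and the concavity of $\tanh$ on $[0,\infty)$, in that order,
$$\sum_iy_i(B)\,r_i\ \ge\ B\max_jr_j\big(\mu^{y(B)}\big)\ \ge\ B\tanh\frac{z-B}2\ \ge\ Bw\Big(1-\frac B{2b}\Big).$$
The integral of the last expression over $[b/4,b]$ is $\frac{39}{128}wb^2\ge\frac3{10}wb^2$. So $U_{f^\star}(\mu)\ge\frac3{25}\,w\,b^2/\bar c$.

If $z\le4/5$, then $b^2/\bar c\ge z/12\ge w/6$. Otherwise $b^2/\bar c=1/5\ge w/6$. Thus $U_{f^\star}(\mu)\ge w^2/50$. The bound on $u(\mathcal E;f^\star)$ follows from Jensen's inequality. ∎

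Theorem 3 and Proposition 1(b) answer Question 1 up to an absolute constant: the best guarantee that holds for all $m$ is of order $V^2$.

## 7 `Comp-BP` Beyond Two States

Now let each sender have three states $L$, $M$ and $H$. Selecting him pays the receiver $-1$, $\gamma$ and $1$ respectively, where $-1<\gamma\le1$. Let $r_i$ again be her expected payoff from $a_i$, and keep the other definitions. When $\gamma=1$, quality is still binary, and a good sender merely has one payoff-irrelevant bit of side information.

The third state is harmless if only product priors are allowed. Each sender then moves only his own $r_i$. Applying $f^\star$ to the binary product belief with the same values $r_1,\dots,r_m$ induces an FIE and earns $V(\mathcal E)^2/50$. With correlation, no such guarantee exists.

**Theorem 4.** In the three-state model, let $V_\gamma=(1+\gamma)/2$. For every $m\ge2$, every robustly truthful $f$ and every $\varepsilon>0$, there is an environment with
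$$V(\mathcal E)\ge V_\gamma-\varepsilon\qquad\text{and}\qquad u(\mathcal E;f)\le\frac2m\,V_\gamma+\varepsilon .$$

*Proof.* Let $k=\lfloor m/2\rfloor$. To each $A\subseteq[m]$ of size $k$ or $k+1$ attach a state $\omega^A$:

- if $|A|=k$, it is $L$ on $A$ and $M$ off $A$;
- if $|A|=k+1$, it is $H$ on $A$ and $L$ off $A$.

Let $\rho$ be supported on these states, with $\rho(\omega^A)$ proportional to $2^{\#\{j:\ \omega^A_j=L\}}$. For small $\eta>0$, draw $\omega$ from $\rho$ with probability $1-\eta$, and uniformly from $\{L,M,H\}^m$ otherwise. Give each sender a conditionally independent bit. It equals $1$ with probability $\frac12$ in state $L$, $\eta$ in state $M$, and $1-\eta$ in state $H$.

Let $S$ be the set of senders whose bit is $1$, and let $\mu_A$ be the posterior given $S=A$. For $|A|=k$ and $i\notin A$, let $\mu_{A,i}$ be the posterior given $S\setminus\{i\}=A$. All these beliefs have full support.

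*Some sender is rarely selected.* Sender $i$'s bit splits $\mu_{A,i}$ into $\mu_A$ and $\mu_{A\cup\{i\}}$. By Lemma 1,
$$f_i(\mu_{A,i})\le p\,f_i(\mu_A)+(1-p)\,f_i(\mu_{A\cup\{i\}}),$$
where by symmetry $p$ does not depend on $(A,i)$. Choose the pair $(A,i)$ uniformly at random. Given $A$, the index $i$ is uniform over $m-k$ senders, so $\mathbb Ef_i(\mu_A)\le1/(m-k)$. Given $A\cup\{i\}$, it is uniform over $k+1$ senders, so $\mathbb Ef_i(\mu_{A\cup\{i\}})\le1/(k+1)$. Both bounds are at most $2/m$. Hence, for every $\eta$, some pair satisfies $f_i(\mu_{A,i})\le2/m$.

*That sender is the only valuable one.* Set $\eta=0$. If $|A'|=k$, the state $\omega^{A'}$ is compatible with $S$ exactly when $S\subseteq A'$. If $|A'|=k+1$, it is compatible exactly when $A'\subseteq S$. So for $|A|\in\{k,k+1\}$, the event $S=A$ identifies the state as $\omega^A$. By the choice of $\rho$, these events all have the same positive probability. Therefore, as $\eta\to0$,
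$$\mu_{A,i}\ \longrightarrow\ \tfrac12\delta_{\omega^A}+\tfrac12\delta_{\omega^{A\cup\{i\}}}$$
for each of the finitely many pairs. Under this limit, $r_i=V_\gamma$, each $j\in A$ has $r_j=0$, and every other sender has $r_j=(\gamma-1)/2\le0$.

For small enough $\eta$, take a pair with $f_i(\mu_{A,i})\le2/m$. The environment with prior $\mu_{A,i}$ and uninformed senders has the required properties. ∎

For fixed $\gamma$, the order $1/m$ is exact. The policy $f_i=(r_i)_+/m$ is convex in the posterior, hence robustly truthful, and it earns at least $V(\mathcal E)^2/m$.

## 8 Discussion

With binary states, a sender can move the posterior along only one line, and a portfolio that includes him absorbs the move in his own coordinate. This is why correlation and the number of senders do so little harm. With a third state, he can shift beliefs about his rivals while revealing little about his own value, and Theorem 4 turns this into a loss of order $m$.

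Our positive results give weak dominance. Uniqueness of the outcome can be added at an arbitrarily small additive cost by mixing in the policy $f_i=x_i^2/m$. Jensen's inequality in Lemma 2 is then strict for every strategy that changes the posterior, so every equilibrium produces the truthful posteriors.

Some gaps remain. We have not optimized the constant $50$, and we do not know whether $V^2$ itself is attainable for all correlated priors. Near full information, Theorem 2(b) loses $O(\sqrt\delta)$, whereas Proposition 1(b) forces only a loss of order $\delta$. Finally, our impossibility results concern prior-independent policies that depend on the posterior alone. They do not cover policies that also use the prior or the announced signaling policies.
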